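\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F_R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\hel}{\mathfrak h}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\sg}{\varsigma}

\begin{document}
\title{Deep logistic entropy clustering recovers the Bayes partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Entropy clustering is mostly used with deep networks, whose decision boundaries
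can take almost any shape. We identify the exact minimizers of its population
criterion over all scores with a given Lipschitz constant, with no restriction
on the architecture. For a balanced mixture of two isotropic Gaussians, the
minimizer is affine and induces the Bayes partition, whatever the dimension, the
separation and the Lipschitz constant. The same holds for $K$ equidistant
components, for a range of Lipschitz constants, once the separation is of order
$\sqrt{\log K}$. In both cases the excess of the unsupervised criterion bounds
the excess misclassification error, with dimension-free constants. We deduce an
oracle inequality with fast rates for Lipschitz networks of arbitrary depth and
width, which adapts to the sparsity of the means.

\section{Introduction}

A soft clustering of $\RR^d$ into $K$ groups attaches a probability vector to
each point. In the discriminative approach this vector is the softmax $q_f(x)$
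of a score $f:\RR^d\to\RR^K$, and the law of the data is left unspecified. Given
observations $X^{(1)},\dots,X^{(n)}$, one selects $f$ by minimizing
\begin{equation}\label{eq:crit}
\cL_n(f):=\frac1n\sum_{i=1}^nH\big(q_f(X^{(i)})\big)
+\log K-H\Big(\frac1n\sum_{i=1}^nq_f(X^{(i)})\Big),
\end{equation}
where $H$ is the Shannon entropy. The first term asks for confident labels and
the rest for balanced ones. Minimizing \eqref{eq:crit} amounts to maximizing the
mutual information between a point and its label.

This criterion is due to Bridle, Heading and MacKay \cite{BHM}. It underlies
regularized information maximization \cite{GKP} and many deep clustering methods
\cite{Hu,ZB,OMP}. Its weakness is also well known \cite{BHM,VGSD,OMP}: when $f$
is unconstrained, every partition into cells of equal mass is optimal, whether
or not it is related to the clusters. In practice one therefore forces the score
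to be smooth, for instance by weight decay or adversarial training.

The theory is much less developed. Genetay, Saumard and Coulaud \cite{GSC}
consider two symmetric Gaussian components and linear scores in a Euclidean
ball. They show that the entropy is minimal in the direction of the means, and
give a sparse oracle inequality based on local convexity. They point to deep
architectures as a main reason for studying the method. The margin analysis of
\cite{ZB} and the self-training analysis of \cite{FZCG} also concern linear
classifiers. For nonlinear ones, Wei, Shen, Chen and Ma \cite{WSCM} study a
consistency criterion under an expansion assumption, and bound the clustering
error by a multiple of the mass lying near the true boundaries. A bound of that
kind does not identify the minimizer, and does not reduce to the Bayes error
when the components overlap. To our knowledge the following question was thus
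open, even in the model of \cite{GSC}: if smoothness is the only constraint on
the score, does entropy clustering aim at the right partition?

We show that for equally weighted, equidistant components it aims exactly at the
Bayes partition (Theorems \ref{thm:two} and \ref{thm:K}). A flexible network
gains nothing by bending the boundary or by using noise coordinates. The result
is quantitative, and yields an unsupervised counterpart of the calibration
inequalities that justify surrogate losses in supervised classification
\cite{BJM}.

For two components, the proof applies the Gaussian isoperimetric inequality to
each component. The related problem of cutting such a mixture by a set of small
perimeter is studied in \cite{BDLZ} and by Liehr \cite{Liehr}, who also starts
from Gaussian isoperimetry. For $K$ components we use a different argument,
which can be seen as an infinite-dimensional version of the local convexity of
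\cite{GSC}. The entropy fails to be convex near the boundaries between clusters.
But a competitor can only differ from the affine score by more than a constant
if it gives up slope across these boundaries, and a logarithmic Sobolev
inequality shows that this costs more than the non-convexity can save.

Our subject is the target of the criterion and its statistical estimation. We
make no claim about the computational cost of minimizing \eqref{eq:crit}.

\section{Notations and definitions}\label{sec:not}

Let $K\ge2$, let $J$ be uniform on $\{1,\dots,K\}$, and let $X$ have law $P_j$
given $J=j$. We write $\E_j$ for the expectation under $P_j$, $P$ for the law of
$X$, $p$ for its density, and $P_n$ for the empirical measure of $n\ge2$
independent copies of $X$. We call $P$ a \emph{simplex mixture} with separation
$\Delta>0$ if
\[
X=a_J+Z,\qquad \|a_k-a_l\|=\Delta\quad\text{for all }k\ne l,
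\]
where $Z\sim\mathcal N(0,I_d)$ is independent of $J$ and $\|\cdot\|$ is the
Euclidean norm. For $K=2$ this is, up to a translation, the model of \cite{GSC}.

For a score $f$, set $f_{kl}:=f_k-f_l$ and $q_{f,k}:=e^{f_k}/\sum_le^{f_l}$.
Scores with the same differences $f_{kl}$ are identified. The Lipschitz ball of
radius $R>0$ is
\[
\cF:=\{f:\RR^d\to\RR^K\ :\ f_{kl}\text{ is $R$-Lipschitz for all }k,l\}.
\]
Let $Y_f$ be a label drawn from $q_f(X)$, independently of $J$ given $X$. The
entropy risk and the population version of \eqref{eq:crit} are
\[
\cR(f):=\E H(q_f(X)),\qquad
\cL(f):=\cR(f)+\KL(Pq_f,\unif)=\log K-I(X;Y_f).
\]
Here $\KL$ is the Kullback--Leibler divergence and $I$ the mutual information.

In a simplex mixture, put
\[
z_k(x):=\frac{\langle a_k,x\rangle-\|a_k\|^2/2}{\Delta},\qquad
f^*:=Rz\in\cF,\qquad \sigma:=q_{f^*}.
\]
The posterior law of $J$ is the softmax of $\Delta z$. Hence $\arg\max_kf_k^*$
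is the Bayes rule, whose error we denote by $\err^*$. With minima taken over the
permutations $\tau$ of the labels, we define
\begin{align*}
\cE(f)&:=\cL(f)-\cL(f^*),&
\hel^2(f)&:=\min_\tau\E\sum_k\Big(\sqrt{q_{f,\tau(k)}(X)}-\sqrt{\sigma_k(X)}\Big)^2,\\
\eta(f)&:=\min_\tau\PP\big(Y_f\ne\tau(J)\big),&
\err(f)&:=\min_\tau\PP\big(\arg\max_kf_k(X)\ne\tau(J)\big).
\end{align*}

We shall use the following classical facts \cite{BGL,BLM}. Write
$\Ent(v):=\E[v\log v]-\E v\log\E v$. A law with a density satisfies the
logarithmic Sobolev inequality if, for all locally Lipschitz $v$,
\begin{equation}\label{eq:lsi}
\Ent(v^2)\le2\,\E\|\nabla v\|^2.
\end{equation}
This holds for $\mathcal N(a,I_d)$. It implies the Poincar\'e inequality
$\mathrm{Var}(v)\le\E\|\nabla v\|^2$ and, for $R$-Lipschitz $g$ and $t\ge0$,
\begin{equation}\label{eq:herbst}
\E e^{g-\E g}\le e^{R^2/2},\qquad \PP(g>\E g+Rt)\le e^{-t^2/2}.
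\end{equation}
The Gaussian isoperimetric inequality will be used in this form: under
$\mathcal N(a,I_d)$, an $R$-Lipschitz real function has the law of $g(N)$, where
$N\sim\mathcal N(0,1)$ and $g$ is nondecreasing and $R$-Lipschitz. We denote by
$\gamma$ and $\Phi$ the density and distribution function of $N$. Unless stated
otherwise, $C$ is a numerical constant that may change from line to line.

\section{Minimising the risk over a Lipschitz ball}

We begin with a rough comparison between the criterion and the clustering error,
which requires no parametric model. All proofs are in Section \ref{sec:proofs}.

\begin{prop}\label{prop:rough}
Assume that each $P_j$ satisfies \eqref{eq:lsi}. Then, for all $f\in\cF$,
\[
\frac{\eta(f)}{2+R^2/2}\le\cL(f)\le\eta(f)\log\frac{eK}{\eta(f)}.
\]
In particular, if $P_j=\mathcal N(a_j,I_d)$ with arbitrary means at minimal
distance $\Delta$, and if $R=\Delta$, every minimizer of $\cL$ over $\cF$
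satisfies $\eta(f)\le(2+\Delta^2/2)(1+\Delta^2/8)Ke^{-\Delta^2/8}$.
\end{prop}

Proposition \ref{prop:rough} is an entropic variant of the expansion argument of
\cite{WSCM}. For Gaussian components in any position it gives the Bayes exponent
$\Delta^2/8$ when $\Delta^2\gg\log K$. It does not tell us what the minimizer
is. This is the purpose of the next two theorems, which are our main results.

\begin{thm}\label{thm:two}
Consider a simplex mixture with $K=2$, and let $\Delta>0$, $R>0$ and $d\ge1$ be
arbitrary. The minimizers of $\cL$ over $\cF$ are exactly $f^*$ and its
relabelling. There is a constant $C_1\ge1$, depending only on $\Delta$ and $R$,
such that for all $f\in\cF$ and $n\ge2$,
\[
\hel^2(f)\le C_1e^{C_1\sqrt{\log n}}\Big(\cE(f)+\frac1n\Big).
\]
If the two components have arbitrary positive weights, every minimizer is still
of the form $f_{12}(x)=\pm R\langle a_1-a_2,x\rangle/\Delta+b$ with $b\in\RR$.
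\end{thm}

In a symmetric mixture the balance term vanishes on linear scores. Theorem
\ref{thm:two} therefore extends \cite[Corollary 3]{GSC} from a ball of linear
functions to the whole Lipschitz ball. No separation is needed, and the mixture
may be unimodal. For $R=\Delta$, the minimizer returns the true posterior
probabilities. With unequal weights the direction is still the Bayes direction,
but we do not claim this of the offset, since $\cL$ favours balanced labels.

\begin{thm}\label{thm:K}
There is a numerical constant $C_0$ with the following property. In a simplex
mixture with $K\ge2$ components and
\begin{equation}\label{eq:sep}
\Delta\ge C_0\Big(R+\frac{\log K}{R}\Big),
\end{equation}
every $f\in\cF$ satisfies
\[
\hel^2(f)\le(10+2R^2)\,\cE(f).
\]
In particular, the minimizers of $\cL$ over $\cF$ are exactly the $K!$
relabellings of $f^*$.

The same conclusions hold if $Z$ has a spherically symmetric density $e^{-U}$
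that satisfies \eqref{eq:lsi}, with $U$ of class $C^2$ and $\nabla^2U\preceq LI_d$,
provided that in addition $\Delta^2\ge C_0(L+R^2)\log K$.
\end{thm}

For $R=\sqrt{\log K}$, Condition \eqref{eq:sep} reads
$\Delta\ge2C_0\sqrt{\log K}$. This is the order of separation that the Bayes rule
itself needs in order to keep a constant accuracy as $K$ grows. The second part
of the theorem reflects the discriminative nature of the method: the target does
not depend on the noise law, which need not be known. It remains the Bayes
partition whenever the noise density is radially nonincreasing.

The next result passes from classification probabilities to hard labels.

\begin{prop}\label{prop:err}
In any Gaussian simplex mixture, every $f\in\cF$ satisfies
\[
\err(f)-\err^*\le Q\,\hel^2(f),\qquad Q:=CK^2\frac{(1+R)(1+R+\Delta)}{R^2}.
\]
\end{prop}

Under \eqref{eq:sep}, we obtain the calibration inequality
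\[
\err(f)-\err^*\le Q(10+2R^2)\Big(\cL(f)-\min_{\cF}\cL\Big),\qquad f\in\cF.
\]
The difference on the right involves no labels. The inequality is linear, does
not depend on $d$, and applies to any Lipschitz network, however it was trained.

\section{An oracle inequality for deep networks}

In high dimension the sample points are far apart, and a Lipschitz score can
label them almost arbitrarily. The complexity of the score must therefore be
penalized. We use a description length, as in \cite{BC}. Let $\cG\subset\cF$ be
countable, let $\len:\cG\to[0,\infty)$ satisfy $\sum_{f\in\cG}e^{-\len(f)}\le1$,
and consider
\[
\hat f\in\arg\min_{f\in\cG}\Big\{\cL_n(f)+\lambda\frac{\len(f)}n\Big\}.
\]

\begin{thm}\label{thm:oracle}
Set $A:=10+2R^2$ under the assumptions of Theorem \ref{thm:K}, or
$A:=C_1e^{C_1\sqrt{\log n}}$ for an arbitrary simplex mixture with $K=2$. Let
$\lambda\ge C_2A\log^2K$, where $C_2$ is a numerical constant, and let
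$\delta\in(0,1)$. With probability at least $1-3\delta$,
\[
\cE(\hat f)\le\inf_{f\in\cG}\Big\{3\,\cE(f)
+4\lambda\,\frac{\len(f)+K\log(n+1)+\log(1/\delta)}{n}\Big\}.
\]
\end{thm}

For example, let $\cG$ consist of all scores in $\cF$ that are computed by ReLU
networks with dyadic weights, of any depth and width. Affine maps are the
networks with no hidden layer. Describe a network by a self-delimiting binary
list of its layer sizes and of the positions and values of its nonzero weights,
and let $\len(f)$ be the length of the shortest description of $f$.

\begin{cor}\label{cor:sparse}
In Theorem \ref{thm:oracle}, take this class of networks and Gaussian noise.
Assume that each $a_k$ has at most $s$ nonzero coordinates, and that $R$, $1/R$,
$1/\Delta$ and $\max_k\|a_k\|$ are at most $nd$. With probability at least
$1-3\delta$,
\[
\cE(\hat f)\le C\lambda\frac{Ks\log(nd)+\log(1/\delta)}n,\qquad
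\err(\hat f)-\err^*\le CQA\lambda\frac{Ks\log(nd)+\log(1/\delta)}n.
\]
\end{cor}

The estimator is told neither that the best boundary is flat nor that it is
sparse. For fixed $K,\Delta,R$ it nevertheless reaches the Bayes error at the
rate $s\log(nd)/n$ under \eqref{eq:sep}. For two components it does so at every
separation, up to a factor $n^{o(1)}$. For comparison, the excess risk bound of
\cite[Theorem 6]{GSC}, for $\ell_1$-penalized linear scores and $K=2$, is of
order $s\log d\,\log^2n\,\log(d\vee n)/n$ with a factor exponential in $\Delta$.
Under \eqref{eq:sep}, the constant in our bound on $\cE(\hat f)$ does not depend
on $\Delta$.

For $K\ge3$, we do not know whether $f^*$ remains optimal when \eqref{eq:sep}
fails. In the formal limit $\Delta\to0$, $R\to\infty$, this question becomes the
equal-mass case of the Gaussian multi-bubble problem, solved in \cite{MN}.

\section{Proofs}\label{sec:proofs}

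Fix $f\in\cF$ and write $q:=q_f$. Gradients are understood almost everywhere.
Since $\nabla\log q_k=\sum_lq_l\nabla f_{kl}$, each $\log q_k$ is $R$-Lipschitz.

In a simplex mixture we translate the data so that $\sum_ka_k=0$. The $a_k$ then
have equal norms. For $k\ne l$ and $u:=(a_k-a_l)/\Delta$, a \emph{$(k,l)$-line}
is a line $t\mapsto y+tu$ with $y\perp u$. Along it, $z_k$ and $z_l$ move at
speeds $1/2$ and $-1/2$, the other $z_i$ are constant, and $z_{kl}=t$. The
reflection $t\mapsto-t$ exchanges $z_k$ and $z_l$ and preserves $p$. In
particular $P\sigma=\unif$ and $\cL(f^*)=\cR(f^*)$. With $L=1$ in the Gaussian
case, $p(y+tu)e^{Lt^2/2}$ is an even sum of log-convex functions of $t$, so
\begin{equation}\label{eq:mono}
t\mapsto p(y+tu)e^{Lt^2/2}\quad\text{is nondecreasing on }[0,\infty).
\end{equation}

Put $h_k:=\log(q_k/\sigma_k)$, so that $h_{kl}=f_{kl}-Rz_{kl}$. Expanding
$\|Ru+\nabla h_{kl}\|^2\le R^2$ gives
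\begin{equation}\label{eq:slope}
-2R\,\partial_uh_{kl}\ge\|\nabla h_{kl}\|^2.
\end{equation}
With $\varphi(t):=e^t-1-t$, define the following functions of $x$:
\begin{align*}
\kappa&:=\KL(\sigma,q)=\sum_k\kappa_k,\quad\text{where }\kappa_k:=\sigma_k\varphi(h_k),\\
V&:=\sum_{k<l}\sigma_k\sigma_l\|\nabla h_{kl}\|^2
=\sum_k\sigma_k\Big\|\nabla h_k-\sum_l\sigma_l\nabla h_l\Big\|^2,\\
\Lambda&:=-R\sum_{k<l}\sigma_k\sigma_lz_{kl}h_{kl}
=\sum_k\sigma_k\big(-\log\sigma_k-H(\sigma)\big)h_k,\\
D&:=H(q)-H(\sigma)-\Lambda.
\end{align*}
Thus $\Lambda$ is the first-order term in the expansion of the entropy at $f^*$,
and $D$ is the remainder.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:rough}]
Write $Y:=Y_f$. We have
\[
\sum_kq_k\|\nabla\log q_k\|^2=\sum_{k<l}q_kq_l\|\nabla f_{kl}\|^2
\le\frac{R^2}2\Big(1-\sum_kq_k^2\Big)\le\frac{R^2}2H(q).
\]
Apply \eqref{eq:lsi} to each $\sqrt{q_k}$ under $P_j$ and sum over $k$. This
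gives $H(\E_jq)\le(1+R^2/4)\E_jH(q)$, hence $H(Y|J)\le(1+R^2/4)\cR(f)$. Moreover
$H(J|Y)=H(Y|J)+\KL(Pq,\unif)$.

Let $k(j)$ be a most likely value of $Y$ given $J=j$, and $j(k)$ a most likely
value of $J$ given $Y=k$. The pairs $(j,k)$ with $k=k(j)$ and $j=j(k)$ form a
partial matching, which we extend to a permutation $\tau$. Since
$1-\max_kv_k\le H(v)$ for every probability vector $v$,
\[
\PP(Y\ne\tau(J))\le\PP(Y\ne k(J))+\PP(J\ne j(Y))
\le H(Y|J)+H(J|Y)\le(2+R^2/2)\cL(f).
\]
Conversely, the data processing and Fano inequalities \cite{CT} give
$\cL(f)\le H(J|Y)\le\eta\log(eK/\eta)$ with $\eta=\eta(f)$. This last expression
is increasing in $\eta\in[0,1]$.

For the final claim, take $f_k(x):=-(\Delta/2)\,\mathrm{dist}(x,\mathcal V_k)$,
where $\mathcal V_k$ is the Voronoi cell of $a_k$. Let $t_{jk}(x)$ be the signed
distance to the bisector of $a_j$ and $a_k$, positive at $a_j$. Then
$1-q_j\le\sum_{k\ne j}e^{-\Delta t_{jk}/2}$. Indeed, on $\mathcal V_j$ we have
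$f_{jk}\ge\Delta t_{jk}/2$, and elsewhere some $t_{jk}$ is negative. Under $P_j$,
the variable $t_{jk}$ is Gaussian with variance one and mean at least $\Delta/2$.
So $\eta(f)\le Ke^{-\Delta^2/8}$, and the claim follows from the two inequalities
already proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
In this proof $f$ stands for the real function $f_{12}$, and $C$ may depend on
$\Delta$ and $R$. Denote the components by $P_\pm=\mathcal N(\pm\Delta u/2,I_d)$
and their weights by $w_\pm$. Set $T:=\langle u,X\rangle$,
$\sg(r):=e^r/(1+e^r)$ and $\rho(r):=H(\sg(r),1-\sg(r))$, so that
$\rho'(r)=-r\sg'(r)$. Define an increasing bijection $\Gamma:\RR\to(0,1)$ and a
function $\Psi$ on $(0,1)$ by
\[
\Gamma(y):=\E\sg(y+RN),\qquad\Psi(\Gamma(y)):=\E\rho(y+RN).
\]
Let $v_\pm:=\E_\pm\sg(f)$ and $y_\pm:=\Gamma^{-1}(v_\pm)$. Steps 1--3 allow
arbitrary weights.

\emph{Step 1: one component.} We omit the index $\pm$. By Gaussian isoperimetry,
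$f(X)$ has the law of $g(N)$ with $g$ nondecreasing and $R$-Lipschitz. Let
$\ell(t):=y+Rt$. The function $\ell-g$ is nondecreasing and
$\E\sg(\ell(N))=\E\sg(g(N))$. Hence $\ell(t_0)=g(t_0)=:r_0$ for some $t_0$, and
$g(t)$ always lies between $r_0$ and $\ell(t)$. It follows that
\begin{equation}\label{eq:one}
\begin{split}
\alpha&:=\E\rho(g(N))-\Psi(v)=\E\int_{g(N)}^{\ell(N)}(r-r_0)\sg'(r)\,dr\\
&\ge\frac R2\,\E\Big[|N-t_0|\;|\ell(N)-g(N)|\;\sg'\big(|g(0)|+|y|+R|N|\big)\Big].
\end{split}
\end{equation}
So $\alpha_\pm\ge0$, with equality only if $g_\pm=\ell_\pm$.

\emph{Step 2: $|y_+-y_-|\le R\Delta$.} The Neyman--Pearson lemma gives
$P_-(B)\ge\Phi(\Phi^{-1}(P_+(B))-\Delta)$ for every Borel set $B$. Applied to the
sets $\{f>r\}$, it shows that $f(X)$ under $P_-$ stochastically dominates
$g_+(N-\Delta)$. The function $\sg\circ g_+-\sg\circ\ell_+$ has Gaussian mean
zero, is nonnegative to the left of $t_0$ and is nonpositive to the right. The
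likelihood ratio of $N-\Delta$ with respect to $N$ is decreasing. Therefore
\[
\Gamma(y_-)\ge\E\sg(g_+(N-\Delta))\ge\E\sg(\ell_+(N-\Delta))=\Gamma(y_+-R\Delta).
\]
Exchanging the components gives the other inequality.

\emph{Step 3: minimizers are affine.} The derivative $\Psi'(\Gamma(y))$ is minus
the mean of the density proportional to $\sg'(r)e^{-r^2/(2R^2)}e^{ry/R^2}$. In
this exponential family the mean has a positive derivative in $y$. So $\Psi''<0$.

Fix $m:=w_+v_++w_-v_-$, which fixes the balance term of $\cL$. The pairs
$(v_+,v_-)$ with this average that satisfy the constraint of Step 2 form a
segment. At its two endpoints $y_+-y_-=\pm R\Delta$. They are realized by scores
of the form $\pm RT+b$, for which $\alpha_+=\alpha_-=0$. Now
\[
\cR(f)=w_+\Psi(v_+)+w_-\Psi(v_-)+w_+\alpha_++w_-\alpha_-.
\]
By strict concavity, $\cL(f)$ is at least the value of $\cL$ at the better of
these two affine scores. Equality forces $g_\pm=\ell_\pm$ and
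$|y_+-y_-|=R\Delta$. After changing the sign of $f$ if necessary, it thus forces
$\E_+f-\E_-f=R\Delta$. But by \eqref{eq:slope}, every $R$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:rigid}
\begin{split}
R\Delta-(\E_+f-\E_-f)&=\int_{-\Delta/2}^{\Delta/2}\E\big[R-\partial_uf(tu+Z)\big]dt\\
&\ge\frac1{2R}\int_{-\Delta/2}^{\Delta/2}\E\|\nabla f(tu+Z)-Ru\|^2dt.
\end{split}
\end{equation}
Hence a minimizer has constant gradient $\pm Ru$. This proves the last assertion
of the theorem. From now on $w_\pm=1/2$.

\emph{Step 4: the offset.} The function $F(b):=\cL(RT+b)$ is even. Fix $b>0$ and
put $m(b):=\E\sg(RT+b)$ and $\theta:=\log(m(b)/(1-m(b)))>0$. Let $\nu$ be the
probability density proportional to
\[
\sg'(r)\,e^{-(r-b)^2/(2R^2)}\cosh\frac{\Delta(r-b)}{2R},
\]
which is the law of $RT+b$ reweighted by $\sg'$, and let $\mu$ be its mean.
Differentiating $F$, and using $\sg=(1+e^r)\sg'$ and $1-\sg=(1+e^{-r})\sg'$, we get
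\[
F'(b)=m'(b)(\theta-\mu),\qquad
e^\theta=\frac{1+\int e^r\nu(r)dr}{1+\int e^{-r}\nu(r)dr}.
\]
If $\mu\le0$, then $\theta-\mu\ge\theta$. Suppose that $\mu>0$. We also have
$\mu<b$, because $T$ is symmetric and $\sg'(b+t)<\sg'(b-t)$ for $t>0$. Next,
\[
(\log\nu)''(r)=-\frac1{R^2}-2\sg'(r)
+\frac{\Delta^2}{4R^2}\cosh^{-2}\frac{\Delta(r-b)}{2R}.
\]
As $0<\mu<b$, each term is at least as large at $\mu+t$ as at $\mu-t$, for
$t\ge0$. So $t\mapsto\log(\nu(\mu+t)/\nu(\mu-t))$ is convex on $[0,\infty)$ and
vanishes at zero. Thus $\beta(t):=\nu(\mu+t)-\nu(\mu-t)$ changes sign at most
once, from negative to positive. Since $\int_0^\infty t\beta(t)dt=0$ and
$\sinh(t)/t$ increases, we get $\int_0^\infty\sinh(t)\beta(t)dt\ge0$. Together
with Jensen's inequality, this gives
\[
\int e^{r-\mu}\nu(r)dr\ge\int e^{\mu-r}\nu(r)dr=:B>1.
\]
Consequently,
\[
e^{\theta-\mu}\ge e^{-\mu}\frac{1+Be^\mu}{1+Be^{-\mu}}
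=1+\frac{(B-1)(e^\mu-1)}{e^\mu+B}>1.
\]
So $F'>0$ on $(0,\infty)$. For $b\le1$, continuity keeps $B$ in a compact subset
of $(1,\infty)$. Hence $\theta-\mu\ge\mu/C$ when $\mu>0$, and in both cases
$\theta-\mu\ge\theta/C\ge b/C$. We conclude that
\begin{equation}\label{eq:offset}
F(b)-F(0)\ge(b^2\wedge1)/C\qquad\text{for all }b\in\RR.
\end{equation}
With Step 3, this identifies the minimizers as $\pm RT$.

\emph{Step 5: stability.} Let $\varepsilon:=\cE(f)+1/n$ and $M:=2\sqrt{\log n}$.
Since $\hel^2\le2$, we may assume that $\varepsilon$ is below a small constant
depending on $\Delta$ and $R$. We may also assume that $y_+\ge y_-$. Choose $b$
with $m(b)=m$. By Step 2, $v_\pm=m\pm\omega$ with $0\le\omega\le\omega_0$, where
$m\pm\omega_0=\Gamma(b\pm R\Delta/2)$. Setting
$G(t):=(\Psi(m+t)+\Psi(m-t))/2$, we have
\[
\cE(f)=\big[F(b)-F(0)\big]+\big[G(\omega)-G(\omega_0)\big]
+\frac{\alpha_++\alpha_-}2,
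\]
and the three terms are nonnegative. By \eqref{eq:offset},
$b^2\le C\varepsilon\le1$. Then $\omega_0\ge1/C$ and $G''\le-1/C$ on
$[0,\omega_0]$, while $G'(0)=0$. So the second term is at least
$(\omega_0-\omega)/C$, which gives
\begin{equation}\label{eq:y}
|y_\pm-(b\pm R\Delta/2)|\le C\varepsilon.
\end{equation}

In particular $v_\pm$ stays away from $0$ and $1$, so $|g_\pm(0)|\le C$. Fix $t$,
and restrict the expectation in \eqref{eq:one} to the values of $N$ at distance
between $1$ and $2$ from $t$, on the side opposite to $t_0$. There $|N-t_0|\ge1$,
and $|\ell-g|(N)\ge|\ell-g|(t)$ by monotonicity. This yields
$\gamma(t)|\ell-g|(t)\le C\varepsilon e^{C|t|}$. Use this for $|t|\le M$, and
$|\ell-g|(t)\le C(1+|t|)$ for $|t|>M$, to get
$\E|\ell-g|(N)\le C\varepsilon e^{CM}$. By \eqref{eq:y}, the function $h:=f-RT$
therefore satisfies
\[
|\E_\pm h-b|\le C\varepsilon e^{CM}.
\]
By \eqref{eq:rigid}, there is $t\in[-\Delta/2,\Delta/2]$ with
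$\E\|\nabla h(tu+Z)\|^2\le C\varepsilon e^{CM}$. On $\{|T|\le M+\Delta\}$, the
density of $P_\pm$ with respect to $\mathcal N(tu,I_d)$ is at most $Ce^{CM}$. The
complement has $P_\pm$-probability at most $2/n^2$, and $\|\nabla h\|\le2R$.
Hence $\E_\pm\|\nabla h\|^2\le C\varepsilon e^{CM}$, and the Poincar\'e inequality
gives $\E h^2\le C\varepsilon e^{CM}$. Finally, the curve
$r\mapsto(\sqrt{\sg(r)},\sqrt{1-\sg(r)})$ has speed at most $1/4$, so
$\hel^2(f)\le\E h^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
Condition \eqref{eq:sep} gives $R\le\Delta/C_0$, $\log K\le R\Delta/C_0$ and
$\log K\le\Delta^2/C_0^2$. All numerical inequalities below follow from these for
$C_0$ large enough. Set $\varepsilon_0:=e^{-R\Delta/3}$.

Under $P_j$, the $1$-Lipschitz function $z_{jk}$ has mean $\Delta/2$. By
\eqref{eq:herbst},
\[
\E_j(1-\sigma_j)\le\sum_{k\ne j}\E_je^{-Rz_{jk}}
\le Ke^{-R\Delta/2+R^2/2}\le\varepsilon_0.
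\]
Proposition \ref{prop:rough} then gives
$\cL(f^*)\le(1+R\Delta/2)Ke^{-R\Delta/2+R^2/2}\le\varepsilon_0$. Relabel $f$ so
that the identity achieves the minimum in $\eta(f)$. Since
$\cL(f)\le2(\cE(f)\vee\varepsilon_0)$, Proposition \ref{prop:rough} yields
\begin{equation}\label{eq:coarse}
\frac1K\sum_j\E_j(2-\sigma_j-q_j)\le(5+R^2)\big(\cE(f)\vee\varepsilon_0\big).
\end{equation}

\emph{Case 1: $\cE(f)>\varepsilon_0$.} For every $j$ we have
$\|\sqrt q-\sqrt\sigma\|^2\le2-2\sqrt{q_j\sigma_j}\le2(2-\sigma_j-q_j)$. The
result follows from \eqref{eq:coarse}.

\emph{Case 2: $\cE(f)\le\varepsilon_0$.} Now \eqref{eq:coarse} gives, for every $j$,
\begin{equation}\label{eq:basin}
\E_j(2-\sigma_j-q_j)\le K(5+R^2)\varepsilon_0\le e^{-3R\Delta/16}.
\end{equation}
Let $B_j:=\{2-\sigma_j-q_j>e^{-R\Delta/16}\}$. By Lemma \ref{lem:rem}, we have
$D\ge-(1+\log K)\kappa$ everywhere, and
$D\ge(R\Delta/32-1-\log K)\kappa\ge2\kappa$ outside $B_j$. Thus
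\[
\E_jD\ge2\,\E_j\kappa-(3+\log K)\,\E_j[\kappa\mathbf 1_{B_j}].
\]
Bound the last expectation by Lemma \ref{lem:rare} and average over $j$:
\[
\E D\ge\big(2-2(3+\log K)e^{-\Delta^2/800}\big)\E\kappa
-\frac{2048(3+\log K)}{\Delta^2}\,\E V.
\]
The coefficient of $\E\kappa$ is at least one. By Lemma \ref{lem:first} and the
assumptions on $\Delta$, the subtracted term is at most $\E\Lambda$, for Gaussian
as well as for general noise. Since $\cL(f^*)=\cR(f^*)$,
\[
\cE(f)\ge\cR(f)-\cR(f^*)=\E\Lambda+\E D\ge\E\,\KL(\sigma,q)\ge\hel^2(f).
\]

In both cases the announced inequality holds. So $\cE\ge0$ on $\cF$, and by
continuity $\cE(f)=0$ forces $q$ to be a relabelling of $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:err}]
Relabel $f$ so that $\hel^2(f)=\E\psi$, with $\psi:=\|\sqrt q-\sqrt\sigma\|^2$.
For $j\ne k$, let $S_{jk}$ be the set where the Bayes rule chooses $j$ and $f$
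chooses $k$. The posterior being the softmax of $\Delta z$,
\[
\err(f)-\err^*\le\sum_{j\ne k}\E\big[(1\wedge\Delta z_{jk})\mathbf 1_{S_{jk}}\big].
\]
Put $r:=1/(1+R)$. On $S_{jk}\cap\{z_{jk}>r\}$ we have $q_k\ge q_j$,
$\sigma_j\ge1/K$ and $\sigma_k\le e^{-Rr}\sigma_j$. So
$\psi\ge(\sqrt{\sigma_j}-\sqrt{\sigma_k})^2/2\ge(Rr)^2/(CK)$. These disjoint sets
contribute at most $CK(Rr)^{-2}\hel^2(f)$.

For the remaining part, fix a $(j,k)$-line that meets $S_{jk}\cap\{z_{jk}\le r\}$,
and let $t_0\in[0,r]$ be the supremum of $t$ on this intersection. At $t_0$, the
coordinate $z_j$ is maximal and $h_{jk}\le-Rt_0$. Both properties persist for
$t\ge t_0$, the second by \eqref{eq:slope}. For $t\in[r,2r]$ we thus have
$\sigma_j\ge\sigma_k\ge e^{-2}/K$ and $|h_j|\vee|h_k|\ge Rt_0/2$. As $Rt_0\le1$,
it follows that $\psi\ge(Rt_0)^2/(CK)$ there. By \eqref{eq:mono},
\[
\int_0^{t_0}\Delta t\,p\,dt\le C\Delta t_0^2\min_{[r,2r]}p
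\le\frac{CK\Delta}{R^2r}\int_r^{2r}\psi\,p\,dt.
\]
The last segment lies in the Bayes cell of $j$. Integrating over the lines and
summing over $j$ and $k$ gives a contribution of at most
$CK^2\Delta(R^2r)^{-1}\hel^2(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
In both settings $\hel^2(f)\le A(\cE(f)+1/n)$ on $\cF$. For $f\in\cG$, set
$\zeta_f^2:=(\len(f)+K\log(n+1)+\log(1/\delta))/n\ge1/n$.

The variable $H(q_f)-H(\sigma)$ is bounded by $\log K$. As $H$ is invariant under
relabelling, Lemma \ref{lem:lip} bounds its second moment by
$C\log^2K\,\hel^2(f)$. By Bernstein's inequality, outside an event of probability
$2\delta e^{-\len(f)}$,
\begin{equation}\label{eq:dev}
\big|(P_n-P)(H(q_f)-H(\sigma))\big|\le C\log K\,\big(\hel(f)\zeta_f+\zeta_f^2\big).
\end{equation}

Next, draw a label from each $q_f(X^{(i)})$ and let $\hat v$ be the empirical law
of these i.i.d.\ labels. It takes at most $(n+1)^K$ values $v$, each with
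probability at most $e^{-n\KL(v,Pq_f)}$ \cite[Chapter 11]{CT}. Its conditional
mean given the sample is $P_nq_f$. So Jensen's inequality gives
$\E e^{n\KL(P_nq_f,Pq_f)}\le(n+1)^K$. Hence, outside an event of probability
$\delta e^{-\len(f)}$,
\[
\big\|\sqrt{P_nq_f}-\sqrt{Pq_f}\big\|^2\le\KL(P_nq_f,Pq_f)\le\zeta_f^2.
\]
Also $\|\sqrt{Pq_f}-\sqrt{\unif}\|\le\hel(f)$, because $P\sigma=\unif$. By the
second inequality of Lemma \ref{lem:lip}, the difference
$|\KL(P_nq_f,\unif)-\KL(Pq_f,\unif)|$ is then also bounded as in \eqref{eq:dev}.

A union bound shows that, with probability at least $1-3\delta$, for all $f\in\cG$,
\[
\big|\cL_n(f)-P_nH(\sigma)-\cE(f)\big|
\le\frac{\hel^2(f)}{2A}+CA\log^2K\,\zeta_f^2\le\frac{\cE(f)}2+\lambda\zeta_f^2.
\]
On this event, the definition of $\hat f$ gives, for all $f\in\cG$,
\[
\frac{\cE(\hat f)}2\le\cL_n(\hat f)-P_nH(\sigma)+\lambda\zeta_{\hat f}^2
\le\cL_n(f)-P_nH(\sigma)+\lambda\zeta_f^2
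\le\frac32\cE(f)+2\lambda\zeta_f^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
In the original coordinates, $f^*$ has at most $K(s+1)$ nonzero coefficients,
each of size at most $(nd)^4$. Multiply them by $1-(nd)^{-10}$ and round them to
dyadic numbers at precision $(nd)^{-20}$. The resulting affine score $f$ belongs
to $\cF$. Since $K\le d+1$, it has $\len(f)\le CKs\log(nd)$. The map from scores
to $\sqrt q$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_2$, so
$\hel^2(f)\le\E\max_k(f_k-f_k^*)^2\le C/n^2$. Lemma \ref{lem:lip}, applied to both
entropies in $\cL$, gives $\cE(f)\le C(\log K)/n$. Theorem \ref{thm:oracle} now
yields the first bound. The second follows from Proposition \ref{prop:err} and
$\hel^2\le A(\cE+1/n)$.
\end{proof}

\subsection{Auxiliary results}

We work under the assumptions of Theorem \ref{thm:K}. The first lemma shows that
the first-order term, although linear in $h$, dominates a quadratic energy.

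\begin{lem}\label{lem:first}
We have $\E\Lambda\ge\E V/(2L+R^2)$. For Gaussian noise, $\E\Lambda\ge\E V/16$.
\end{lem}

\begin{proof}
On a $(k,l)$-line, the function $m(t):=\sigma_k\sigma_lp$ is even. Set
$W(t):=\int_{|t|}^\infty r\,m(r)dr$, so that $W'(t)=-t\,m(t)$. On almost every
line $\int t^2m\,dt<\infty$, hence $tW(t)\to0$ at infinity. Integration by parts
and \eqref{eq:slope} give
\begin{equation}\label{eq:flux}
-R\int t\,m\,h_{kl}\,dt=-R\int W\,\partial_uh_{kl}\,dt
\ge\frac12\int W\|\nabla h_{kl}\|^2dt.
\end{equation}
Integrated over the lines and summed over $k<l$, the left-hand side is
$\E\Lambda$. It remains to compare $W$ with $m$, and by symmetry we may take
$t\ge0$. There,
\[
-(\log\sigma_k\sigma_l)'=R(\sigma_k-\sigma_l)\le R\tanh(Rt/2)\le R\wedge(R^2t/2).
\]
By \eqref{eq:mono}, $-m'\le(L+R^2/2)\,t\,m$. Integrating from $t$ to infinity
gives $m\le(L+R^2/2)W$, and the first claim follows.

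Now let the noise be Gaussian. Define
$\mathcal T(x):=\{i:z_i(x)\ge\max_jz_j(x)-\Delta/16\}$. We claim that $W\ge m/2$
at every point where $\{k,l\}$ meets $\mathcal T$. If $t\ge R$, then
$-m'(r)\le2r\,m(r)$ for all $r\ge t$, and we integrate as before. If $0\le t<R$,
then $k\in\mathcal T$, since $z_k\ge z_l$. The density $p$ is proportional to
$e^{-\|x\|^2/2}\sum_ie^{\Delta z_i}$. Keep only the $k$-th term of this sum at
$t+r$, and bound the sum at $t$ by $K$ times its largest term. For
$r\in[\Delta/4,\Delta/2]$ we obtain
\[
\log\frac{m(t+r)}{m(t)}
\ge-Rr-tr-\frac{r^2}2+\frac{\Delta r}2-\frac{\Delta^2}{16}-\log K
\ge\frac{\Delta^2}{32}-R\Delta-\log K\ge0.
\]
Hence $W(t)\ge(3\Delta^2/32)m(t)$, which proves the claim.

Finally, $\sum_{l\in\mathcal T}\sigma_l\ge1-Ke^{-R\Delta/16}\ge1/2$. Also
$\sum_k\sigma_k\|\nabla h_k-\nabla h_l\|^2\ge V$ for every $l$, because $V$ is a
variance. So \eqref{eq:flux} gives
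\[
\E\Lambda\ge\frac14\,\E\sum_{\substack{k<l\\ \{k,l\}\cap\mathcal T\ne\emptyset}}
\sigma_k\sigma_l\|\nabla h_{kl}\|^2
\ge\frac18\,\E\sum_{l\in\mathcal T}\sigma_l\sum_k\sigma_k\|\nabla h_{kl}\|^2
\ge\frac{\E V}{16}.\qedhere
\]
\end{proof}

The second lemma bounds the remainder pointwise. It does not require $h$ to be
small.

\begin{lem}\label{lem:rem}
We always have $D\ge-(1+\log K)\kappa$. If $\sigma_j\wedge q_j\ge1-\epsilon$ for
some $j$ and some $\epsilon\in(0,1/5]$, then
$D\ge\big(\frac12\log(1/\epsilon)-1-\log K\big)\kappa$.
\end{lem}

\begin{proof}
Using $q_k=\sigma_ke^{h_k}$ and $\sum_k(q_k-\sigma_k)=0$, we write
\[
H(q)-H(\sigma)=\sum_k(q_k-\sigma_k)\big(-\log\sigma_k-H(\sigma)\big)
-\sum_k\sigma_k\big(h_ke^{h_k}-e^{h_k}+1\big).
\]
Subtracting $\Lambda$ replaces $q_k-\sigma_k$ by $\kappa_k$ in the first sum. By
Lemma \ref{lem:phi}(a), the $k$-th term of the second sum is at most
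$(1+(h_k)_+)\kappa_k$. Therefore
\[
D\ge\sum_k\kappa_k\Big(\log\frac1{\sigma_k\vee q_k}-1-\log K\Big).
\]
This gives the first claim. For the second it suffices to show that
$\sum_{k\ne j}\kappa_k\ge\kappa_j$. By Lemma \ref{lem:phi}(b) and the triangle
inequality,
\[
\sum_{k\ne j}\kappa_k\ge\sum_{k\ne j}(\sqrt{q_k}-\sqrt{\sigma_k})^2
\ge\big(\sqrt{1-q_j}-\sqrt{1-\sigma_j}\big)^2\ge\frac{(q_j-\sigma_j)^2}{4\epsilon}.
\]
On the other hand,
$\kappa_j=q_j-\sigma_j+\sigma_j\log(\sigma_j/q_j)\le(q_j-\sigma_j)^2/q_j$, and
$q_j\ge4\epsilon$.
\end{proof}

The third lemma shows that $\kappa$ cannot concentrate on the region where
convexity fails unless the energy is large. Its proof combines the entropy method
with an exponential cut-off of the kind used in Agmon's decay estimates.

\begin{lem}\label{lem:rare}
If \eqref{eq:basin} holds and $B_j=\{2-\sigma_j-q_j>e^{-R\Delta/16}\}$, then
\[
\E_j[\kappa\mathbf 1_{B_j}]\le\frac{2048}{\Delta^2}\,\E_jV
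+2e^{-\Delta^2/800}\,\E_j\kappa.
\]
\end{lem}

\begin{proof}
Since $\sum_k\sigma_k(e^{h_k}-1)=0$, we have
\[
\nabla\kappa=\sum_k\kappa_k\nabla\log\sigma_k
+\sum_k\sigma_k(e^{h_k}-1)\Big(\nabla h_k-\sum_l\sigma_l\nabla h_l\Big).
\]
The vectors in the last parentheses have norm at most $2R$. Lemma
\ref{lem:phi}(c) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:grad}
\|\nabla\kappa\|\le3R\kappa+\sqrt{2\kappa V}.
\end{equation}

The function $g:=\log(2-\sigma_j-q_j)=\log\sum_{k\ne j}(\sigma_k+q_k)$ is
$R$-Lipschitz. By \eqref{eq:basin} and Jensen's inequality,
$\E_jg\le-3R\Delta/16$. So \eqref{eq:herbst} shows that $B':=\{g>-R\Delta/8\}$
satisfies $P_j(B')\le e^{-b}$, with $b:=\Delta^2/512$. Define
\[
\chi:=\exp\Big(-\frac{\Delta}{100R}\Big(-\frac{R\Delta}{16}-g\Big)_+\Big).
\]
Then $\chi\le1$ and $\|\nabla\chi\|\le\Delta\chi/100$. Moreover $\chi=1$ on
$B_j$, and $\chi^2\le e^{-\Delta^2/800}$ outside $B'$. For $\epsilon>0$, let
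$v:=\chi\sqrt{\kappa+\epsilon}$. By \eqref{eq:grad} and $3R/2\le\Delta/400$,
\[
\|\nabla v\|\le\frac\Delta{80}v+\sqrt{V/2},\qquad\text{so}\qquad
2\|\nabla v\|^2\le\frac{\Delta^2}{1600}v^2+2V.
\]
All expectations below are finite, as $\kappa$ grows at most linearly and $V$ is
bounded. Apply the duality inequality
$\E[v^2\xi]\le\Ent(v^2)+\E v^2\log\E e^\xi$ under $P_j$ with
$\xi:=b\mathbf 1_{B'}$, for which $\E_je^\xi\le2$. With \eqref{eq:lsi}, and after
adding the contribution of the complement of $B'$, we get
\[
b\,\E_jv^2\le\Big(\frac{\Delta^2}{1600}+1\Big)\E_jv^2+2\,\E_jV
+b\,e^{-\Delta^2/800}\,\E_j(\kappa+\epsilon).
\]
The first coefficient on the right is at most $b/2$, so this term is absorbed by
the left-hand side. It remains to use $\kappa\mathbf 1_{B_j}\le v^2$ and to let
$\epsilon\to0$.
\end{proof}

\subsection{Two technical lemmas}

\begin{lem}\label{lem:phi}
For all real $t$,
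\begin{gather*}
\text{\rm(a)}\ \ te^t-e^t+1\le(1+t_+)\varphi(t),\qquad
\text{\rm(b)}\ \ (e^{t/2}-1)^2\le\varphi(t),\\
\text{\rm(c)}\ \ |e^t-1|\le\varphi(t)+\sqrt{2\varphi(t)}.
\end{gather*}
\end{lem}

\begin{proof}
(a) For $t\ge0$, the right side minus the left side equals
$2\varphi(t)-t^2\ge0$. For $t\le0$, this difference vanishes at zero and has
derivative $(1-t)e^t-1\le0$.
(b) This is equivalent to $e^{t/2}\ge1+t/2$.
(c) For $t\ge0$, we have $e^t-1=\varphi(t)+t$ and $t^2\le2\varphi(t)$. For $t<0$
and $y:=1-e^t$, we have $\varphi(t)=-y-\log(1-y)\ge y^2/2$.
\end{proof}

\begin{lem}\label{lem:lip}
For all probability vectors $v,v'$ on $K\ge2$ points,
\begin{align*}
|H(v)-H(v')|&\le C\log K\,\big\|\sqrt v-\sqrt{v'}\big\|,\\
\big|\sqrt{\KL(v,\unif)}-\sqrt{\KL(v',\unif)}\big|
&\le C\sqrt{\log K}\,\big\|\sqrt v-\sqrt{v'}\big\|.
\end{align*}
\end{lem}

\begin{proof}
We bound gradients on the convex set $\{\xi\in(0,\infty)^K:\|\xi\|\le1\}$, with
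$v_k=\xi_k^2$, and conclude by continuity. The gradient of $-\sum_kv_k\log v_k$
has squared norm $4\sum_kv_k(1+\log v_k)^2$. The indices with $v_k\ge K^{-2}$
contribute at most $C\log^2K$. Each other index contributes at most
$C\sqrt{v_k}\le C/K$. This proves the first inequality.

For the second, let $x_k:=K\xi_k^2\le K$ and
$G(\xi):=K^{-1}\sum_k(x_k\log x_k-x_k+1)$. On the unit sphere
$G=\KL(v,\unif)$, and in general $\|\nabla G\|^2=4K^{-1}\sum_kx_k\log^2x_k$. For
all $x>0$,
\[
x\log^2x\le C\big(1+(\log x)_+\big)(x\log x-x+1),
\]
as one sees by comparing the two sides near $0$, $1$ and $\infty$. Hence
$\|\nabla G\|^2\le C(\log K)G$, and $\sqrt G$ is $C\sqrt{\log K}$-Lipschitz.
\end{proof}

\end{document}
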